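# Herds and split equilibria in a mean field game of pedestrian tourists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-attraction tourist model of Bagagiolo, Faggian, Maggistro and Pesenti, tourists who arrive together may have to split, at equilibrium, between the two orders of visit. We ask whether a crowd that never splits can replace them by changing direction from time to time, if each tourist accepts a loss of at most $\varepsilon$. We work in the regime in which everybody completes the tour. For all continuous congestion costs, $O(\varepsilon^{-1/2})$ changes of direction suffice. We then assume that the costs are continuously differentiable and increasing, and that the equilibrium splits a positive mass and is regular, meaning that passage times depend in a Lipschitz way on the time of arrival. We prove regularity for symmetric cities, and for cities whose two shared branches are weakly sensitive to congestion. Under these assumptions the order $\varepsilon^{-1/2}$ is optimal. Moreover, for small $\varepsilon$ there is no equilibrium in which tourists behave as a herd, copying their predecessor until the loss reaches $\varepsilon$. Both facts come from a maximum principle for cumulative flows.

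## 1 Introduction

Bagagiolo et al. (2018), building on Bagagiolo and Pesenti (2017), describe a day of tourism in a heritage city by a mean field game. The city is a circle containing a station and two attractions $P_1,P_2$. Tourists arrive at the station at a rate $g(t)$ and must be back at time $T$.

Each tourist carries a label that records the attractions already seen, and tourists with the same label form a *branch*. We number the branches $w=0$ (nothing seen), $w=1$ (only $P_1$), $w=2$ (only $P_2$) and $w=3$ (both). They correspond to the labels $(1,1),(0,1),(1,0),(0,0)$ of that paper. If $\rho_w$ is the mass on branch $w$, a tourist who arrives at time $t$ and walks with velocity $u$ pays

$$\int_t^T\Big(\frac{u(s)^2}{2}+F_{w(s)}\big(\rho_{w(s)}(s)\big)\Big)\,ds,$$

plus penalties $c_1,c_2,c_S$ for missing $P_1$, $P_2$ or the train.

To construct an equilibrium, the authors use *$\varepsilon$-optimal streams*. Time is divided into intervals with length of order $\varepsilon$, and on each of them all tourists take the same, nearly optimal, direction. They interpret this as herd behavior in the sense of Banerjee (1992): one follows the others unless doing so costs more than $\varepsilon$. Their fixed point, however, is a mixture of streams, in which tourists who arrive at the same instant split into fractions.

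This raises a question. *Can a single herd be in equilibrium with the congestion that it creates?* One would expect so. The herd should fill one itinerary until it is worse by $\varepsilon$, then fill the other, and reproduce the split on average, as a thermostat reproduces a temperature.

The aim of this paper is to show that this picture is wrong, and to find what does work. We assume throughout that the penalties make everybody complete the tour.

- A single stream, consistent with its own congestion, always exists with $O(\varepsilon^{-1/2})$ changes of direction (Theorem 1).
- Suppose that the costs are $C^1$ and increasing and that the equilibrium is regular (Definition 3). Then the cumulative flows of every $\varepsilon$-equilibrium are uniformly within $O(\sqrt\varepsilon)$ of the exact ones (Theorem 2).
- If, in addition, the equilibrium splits a positive mass, then the order $\varepsilon^{-1/2}$ cannot be improved (Corollary 1), and **for small $\varepsilon$ no herd is in equilibrium** (Theorem 3).

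The last two conclusions hold in every symmetric city with such costs, however strong the congestion, and they are not an effect of symmetry (Propositions 1 and 2). By contrast, herds do exist when a regular equilibrium only changes direction transversally (Theorem 4).

As an example, think of a reversible arrow at the station. If the authority reverses it about $\varepsilon^{-1/2}$ times at suitable moments, nobody loses more than $\varepsilon$ by obeying. If it reverses the arrow only when the indicated direction has become worse by $\varepsilon$, then under the assumptions of Theorem 3 the tourists have no consistent forecast. Informally, the reason is foresight. At the moment of a change, the excess of tourists on the old itinerary is at its peak. The loss on that itinerary, which depends on future congestion, is then already falling, while the rule requires it to be rising.

Streams and split fractions also appear in Bagagiolo et al. (2019), and split fractions in Bagagiolo and Marzufero (2022), as steps towards existence theorems. In transportation science, indifference bands go back to Mahmassani and Chang (1987), and Han et al. (2015) prove the existence of dynamic equilibria with such bands. Those equilibria bound the loss of each traveler but do not tie him to his predecessor. Olver et al. (2024) prove that approximate equilibria converge to exact ones in queueing networks, and Vyas et al. (2026) study one-shot games with a fraction of herding players. Our herd rule is the delayed relay of hysteresis theory (Visintin 1994), driven by an input that anticipates the future. Schmeidler (1973) purifies equilibria of nonatomic games, but with no control on how often the action changes. We know of no earlier result on the existence of such herds, or on the least number of changes, in this model or in its relatives.

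Several of our tools are standard. We describe equilibria by measures on strategies (Mas-Colell 1984; for networks, Achdou et al. 2022) and flows by cumulative curves (Newell 1993). We also use the monotonicity argument of Lasry and Lions (2007), and the approximation of a concave function within $\varepsilon$ by $O(\varepsilon^{-1/2})$ tangents (see Rote 1992).

## 2 Preliminary results

Itinerary $r\in\{1,2\}$ is the complete tour that visits $P_r$ first. It runs through the branches $0,r,3$, along three legs of lengths $\ell_{r,1},\ell_{r,2},\ell_{r,3}>0$. We use the following hypotheses.

- **(H1)** $g\ge0$ is bounded and measurable, and vanishes outside $[0,L]$, where $L<T$. We set $G(t)=\int_{-\infty}^t g$ and assume $K=G(L)>0$.
- **(H2)** The functions $F_w:[0,K]\to[0,\bar F]$ are continuous, and each penalty exceeds $1+T\bar F+\max_r(\ell_{r,1}+\ell_{r,2}+\ell_{r,3})^2/(2(T-L))$.
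- **(H3)** The $F_w$ are of class $C^1$, with $F_0',F_3'\ge0$ and $F_1',F_2'>0$ on $[0,K]$.

We write $\Lambda_0=\max(\|F_0'\|_\infty,\|F_3'\|_\infty)$. Positive constants $c,C$ may change from line to line, and never depend on $\varepsilon$, which is at most $1$.

### 2.1 Plans and masses

By (H2), a control that is optimal up to an error $1$ completes the tour. By Jensen's inequality, the best speed is constant on each leg. A tourist therefore chooses an itinerary and a *plan* $x=(x_0,x_1,x_2)$, with $x_0<x_1<x_2<x_3:=T$. Here $x_0$ is the time at which he arrives and sets off, and $x_1,x_2$ are his *passage times* at the attractions. Given congestion prices $p_w(s)\in[0,\bar F]$, he pays

$$J_r(x)=\sum_{k=1}^3\frac{\ell_{r,k}^2}{2(x_k-x_{k-1})}+\int_{x_0}^{x_1}p_0+\int_{x_1}^{x_2}p_r+\int_{x_2}^{T}p_3 .$$

Let $d=(T-L)/2$ and $I=[-d,L+d]$. For $t\in I$ set

$$V_r(t)=\min\{J_r(x):x_0=t\},\qquad D=V_1-V_2 .$$

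A minimizer is called an *optimal plan* of itinerary $r$, whether or not that itinerary is the better one. The legs of an optimal plan last between $h$ and $2T$, where $h>0$ depends only on the lengths and on $T,L,\bar F$. We put

$$e_{r,k}(y)=\frac{\ell_{r,k}^2}{2y^2},\qquad \varphi_{r,1}=p_0-p_r,\qquad \varphi_{r,2}=p_r-p_3 .$$

Note that $c\le -e_{r,k}'\le C$ on $[h,2T]$.

If $x$ is optimal and $x_0=t$, then $s\mapsto V_r(s)+\int_0^sp_0$ is touched from above near $t$ by $\ell_{r,1}^2/(2(x_1-s))$ plus a constant. Hence this function is Lipschitz and semiconcave, uniformly with respect to the prices. It also follows that, for almost every $t$ and any optimal plans $x^1,x^2$ of the two itineraries starting at $t$,

$$D'(t)=e_{1,1}(x^1_1-t)-e_{2,1}(x^2_1-t). \tag{1}$$

Let $\mathcal X$ be the compact set of plans with $x_0\in[0,L]$ whose legs last at least $h$. For a pair $\mu=(\mu_1,\mu_2)$ of finite measures on $\mathcal X$, the *cumulative flows* are

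$$N_{r,k}(s)=\mu_r\{x_k\le s\},\qquad k=0,1,2,\quad s\le T.$$

We write $G_r=N_{r,0}$, and call $\mu$ a *configuration* if $G_1+G_2=G$. In that case we set $g_r=G_r'$. The masses and the prices of a configuration are

$$\rho_0=G-N_{1,1}-N_{2,1},\quad \rho_r=N_{r,1}-N_{r,2},\quad \rho_3=N_{1,2}+N_{2,2},\quad p_w=F_w(\rho_w). \tag{2}$$

A configuration is *consistent* if each $\mu_r$ is concentrated on plans that are optimal for these prices.

### 2.2 Equilibria, streams and herds

**Definition 1.** An *$\varepsilon$-equilibrium* is a consistent configuration such that $D\le\varepsilon$ a.e. on $\{g_1>0\}$ and $D\ge-\varepsilon$ a.e. on $\{g_2>0\}$. For $\varepsilon=0$ it is called an *equilibrium*, and its *split mass* is $\Sigma=\int\min(g_1,g_2)\,dt$.

**Definition 2.** An *$\varepsilon$-stream with $n$ turns* is a consistent configuration together with times $0=t_0<t_1<\dots<t_{n+1}=L$ and alternating itineraries $r_0,\dots,r_n$, such that on each $[t_j,t_{j+1}]$

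$$g_{r_j}=g\ \text{ a.e.},\qquad V_{r_j}\le V_{3-r_j}+\varepsilon .$$

It is an *$\varepsilon$-herd* if it turns only when the tolerance is exhausted, that is,

$$V_{r_{j-1}}(t_j)=V_{r_j}(t_j)+\varepsilon,\qquad j=1,\dots,n.$$

**Remark 1.** As in Bagagiolo et al. (2018), a stream prescribes a direction at every time, even if nobody is arriving, and each tourist chooses his own speeds. There are two differences. Our streams generate the prices to which they respond, and we do not ask the direction to be exactly optimal at the times $t_j$. In a herd it is automatically optimal at every turn.

**Lemma 1.** *Assume (H1) and (H2). Let $\mu\mapsto\hat D_\mu\in C([0,L])$ be continuous from the weak topology of configurations to the uniform topology. Then there is a consistent $\mu$ with $g_2=0$ a.e. on $\{\hat D_\mu<0\}$ and $g_1=0$ a.e. on $\{\hat D_\mu>0\}$. In particular, an equilibrium exists.*

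*Proof.* Configurations form a convex, weakly compact set. Weak convergence implies a.e. convergence of the $N_{r,k}$, and hence uniform convergence of $J_r$ on $\mathcal X$ and of $V_r$ on $[0,L]$. With $J_r,V_r$ computed from $\mu$, consider the configurations $\nu$ that minimize

$$\int\big(J_1(x)-V_1(x_0)+\hat D_\mu(x_0)\big)\,d\nu_1+\int\big(J_2(x)-V_2(x_0)\big)\,d\nu_2 .$$

This multifunction of $\mu$ has nonempty convex values and closed graph, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem. A measurable selection of optimal plans shows that the minimum equals $\int\min(\hat D_\mu,0)\,g$. The fixed point attains this value, which forces the stated properties. For the last claim take $\hat D_\mu=D$. ∎

### 2.3 Regular equilibria

From now on a star denotes the quantities attached to an equilibrium $\mu^*$. Assume (H1)–(H3), and let $\mu$ be an $\varepsilon$-equilibrium. Then

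$$\sum_r\int J_r\,d(\mu_r-\mu_r^*)\le\varepsilon K,\qquad \sum_r\int J_r^*\,d(\mu_r^*-\mu_r)\le0 .$$

Adding these gives $\sum_w\int_0^T(p_w-p_w^*)(\rho_w-\rho_w^*)\le\varepsilon K$. Therefore

$$\sum_{w}\|p_w-p_w^*\|_{L^2}+\sum_{r=1,2}\|\rho_r-\rho_r^*\|_{L^2}\le C\sqrt\varepsilon . \tag{3}$$

**Lemma 2.** *Assume (H1)–(H3) and let $\mu$ be consistent. The $N_{r,k}$ are Lipschitz with constant $C_0\|g\|_\infty(1+\Lambda_0\|g\|_\infty)$, where $C_0$ depends only on the lengths and on $T,L,\bar F$. Every optimal plan of itinerary $r$ satisfies, for $k=1,2$,*

$$e_{r,k}(x_k-x_{k-1})-e_{r,k+1}(x_{k+1}-x_k)=\varphi_{r,k}(x_k), \tag{4}$$

$$N_{r,k}(x_k)=G_r(x_0). \tag{5}$$

*Two optimal plans of the same itinerary with $x_0<x_0'$ satisfy $x_k'-x_k\ge c\,(x_0'-x_0)$.*

**Definition 3.** An equilibrium is *regular* if, for $r=1,2$ and $t\in I$, the optimal plan starting at $t$ is unique and its passage times $\tau_{r,1}(t),\tau_{r,2}(t)$ are Lipschitz functions of $t$.

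By Lemma 2 the $\tau_{r,k}$ are then increasing and bi-Lipschitz, and by (1) the function $D^{*\prime}$ is Lipschitz. A property of this kind is sketched in Appendix A of Bagagiolo et al. (2018). We do not rely on that sketch, and prove the following.

**Proposition 1.** *Assume (H1)–(H3).*

*(i) If the city is symmetric, that is, $\ell_{1,k}=\ell_{2,k}$ for all $k$ and $F_1=F_2$, then there is a regular equilibrium with $\Sigma=K/2$.*

*(ii) There is $c_0>0$, depending only on the lengths and on $T,L,\bar F$, such that every equilibrium is regular if $\Lambda_0\|g\|_\infty\le c_0$.*

Part (i) contains no smallness condition, and part (ii) contains none on the slopes of $F_1$ and $F_2$. Lemma 2 and Proposition 1 are proved in Appendix A.

## 3 Existence of a stream with few turns

**Theorem 1.** *Assume (H1) and (H2). For every $\varepsilon\in\,]0,1]$ there is an $\varepsilon$-stream with at most $C\varepsilon^{-1/2}$ turns.*

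*Proof.* For a configuration $\mu$, let $W_r(t)=V_r(t)+\int_0^tp_0-\Gamma t^2$ on $[0,L]$. By Section 2.1 we can choose $\Gamma$ and $\Gamma'$, independent of $\mu$, so that $W_r+t^2/2$ is concave and $W_r$ is $\Gamma'$-Lipschitz. Let $q$ range over the points of $\sqrt\varepsilon\,\mathbb Z$ with $|q|\le\Gamma'+1$, and define

$$\hat W_r(t)=\min_q\ \max_{s\in[0,L]}\{W_r(s)+q(t-s)\}.$$

Clearly $\hat W_r\ge W_r$. For each $t$ there is $q_0$, with $|q_0|\le\Gamma'$, such that

$$W_r(s)\le W_r(t)+q_0(s-t)-\tfrac12(s-t)^2\qquad\text{for all } s\in[0,L].$$

Choosing $q$ with $|q-q_0|\le\sqrt\varepsilon/2$ gives $\hat W_r(t)\le W_r(t)+\varepsilon/8$. Now set

$$\hat D_\mu(t)=\hat W_1(t)-\hat W_2(t)+\frac{\varepsilon t^2}{2L^2}.$$

This function depends continuously on $\mu$, and $|\hat D_\mu-D|\le\varepsilon$. It consists of at most $C\varepsilon^{-1/2}$ arcs of strictly convex parabolas, so it has at most $C\varepsilon^{-1/2}$ zeros. The configuration given by Lemma 1 is therefore an $\varepsilon$-stream whose turns are the changes of sign of $\hat D_\mu$. ∎

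## 4 Distance from the equilibrium

In this section (H1)–(H3) hold and $\mu^*$ is a regular equilibrium. We let $\mu$ be an $\varepsilon$-equilibrium with $\varepsilon>0$ small, and put $\delta=\sqrt\varepsilon$.

### 4.1 An averaging property

We count the excess flow with opposite signs on the two itineraries. With $\sigma_1=1$ and $\sigma_2=-1$, set

$$U_{r,k}=\sigma_r(N_{r,k}-N_{r,k}^*),\qquad Y_{r,k}=\sigma_r(\varphi_{r,k}-\varphi_{r,k}^*).$$

Since $G_1+G_2=G$, the functions $U_{1,0}$ and $U_{2,0}$ coincide, and we call them $U_0$. Write $p_w-p_w^*=\alpha_w(\rho_w-\rho_w^*)$, where $\alpha_w(s)$ is a mean value of $F_w'$. Then $0\le\alpha_w\le C$ and $\alpha_1,\alpha_2\ge c$. From (2) we get

$$\begin{aligned}
Y_{r,1}&=\alpha_r(U_{r,2}-U_{r,1})+\alpha_0(U_{3-r,1}-U_{r,1}),\\
Y_{r,2}&=\alpha_r(U_{r,1}-U_{r,2})+\alpha_3(U_{3-r,2}-U_{r,2}).
\end{aligned}\tag{6}$$

Thus $Y$ is a discrete Laplacian of $U$ on a cycle of length four. This is where the two-attraction structure enters.

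Let $x$ be an optimal plan of itinerary $r$ for the prices of $\mu$, with $x_0=t\in I':=[-d/2,L+d/2]$. We drop the index $r$. By (3) and regularity, $x_k-\tau_k(t)\to0$ as $\varepsilon\to0$, uniformly over such plans. Hence $x_k=\tau_k(z_k)$ for a unique $z_k\in I$. We put

$$z_0=t,\qquad j_k=\sigma_r(z_{k-1}-z_k),\qquad u_0=U_0(t),\qquad u_k=U_{r,k}(x_k).$$

Subtract from (4) the same equation for the equilibrium plan that starts at $z_k$, which also passes at time $x_k$. For $k=2$ and $k=1$ this gives

$$\begin{aligned}
(\varphi_2-\varphi_2^*)(x_2)&=e_2(x_2-\tau_1(z_1))-e_2(x_2-\tau_1(z_2)),\\
(\varphi_1-\varphi_1^*)(x_1)&=e_1(x_1-z_0)-e_1(x_1-z_1)-e_2(\tau_2(z_2)-x_1)+e_2(\tau_2(z_1)-x_1).
\end{aligned}$$

By (5) we also have $u_k=\sigma_r(G_r(t)-G_r^*(z_k))$. Passing to difference quotients, we obtain

$$\begin{gathered}
a_2j_2=Y_2(x_2),\qquad a_1j_1=Y_1(x_1)+bj_2,\qquad u_k-u_{k-1}=\gamma_kj_k,\\
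\sigma_r\big(e_1(x_1-t)-e_1(\tau_1(t)-t)\big)=a_0j_1,
\end{gathered}\tag{7}$$

with $a_0,a_1,a_2,b\in[c,C]$ and $\gamma_1,\gamma_2\in[0,\|g\|_\infty]$.

Now take optimal plans $x^1,x^2$ of the two itineraries, both starting at $t\in[0,L]$. Denote by $v_1,\dots,v_8$ the *neighboring values*

$$U_{r,3-k}(x^r_k),\quad U_{3-r,k}(x^r_k)\qquad(r,k\in\{1,2\}),$$

numbered so that $v_1=U_{1,2}(x^1_1)$.

**Lemma 3.** *For $r,k\in\{1,2\}$ there are $\pi_0,\dots,\pi_8\ge0$, with sum $1$ and $\pi_0\ge c$, such that*

$$U_{r,k}(x_k^r)=\pi_0U_0(t)+\sum_{i=1}^8\pi_iv_i . \tag{8}$$

*For almost every $t$ there are $\chi_1,\dots,\chi_8\in[0,C]$, with $\chi_1\ge c$, such that*

$$D'(t)-D^{*\prime}(t)=\sum_{i=1}^8\chi_i\,\big(v_i-U_0(t)\big). \tag{9}$$

*Proof.* Fix $r$. By (6), $Y_k(x_k)$ is a sum of two terms of the form $\alpha(v_i-u_k)$. Let $A_k$ be the sum of the two weights $\alpha$, and let $Z_k$ be the sum of the two terms $\alpha(v_i-u_0)$. Then

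$$Y_1(x_1)=Z_1-A_1\gamma_1j_1,\qquad Y_2(x_2)=Z_2-A_2(\gamma_1j_1+\gamma_2j_2).$$

Eliminating $j_2$ from (7) gives

$$j_1=\frac{Z_1+\theta Z_2}{Q},\qquad \theta=\frac{b}{a_2+\gamma_2A_2},\qquad Q=a_1+\gamma_1(A_1+\theta A_2).$$

Hence $u_1=u_0+\gamma_1j_1$ is a convex combination of $u_0$ and the $v_i$, in which $u_0$ has weight $a_1/Q$. Next, $a_2(u_2-u_1)=\gamma_2Y_2(x_2)$ shows that $u_2$ is a convex combination of $u_1$ and the $v_i$, in which $u_1$ has weight $a_2/(a_2+\gamma_2A_2)$. This proves (8).

By (1) and the last equation in (7), $D'-D^{*\prime}$ is the sum of $a_0j_1$ over the two itineraries. This gives (9), with $\chi_1=a_0\alpha_1/Q$. ∎

The value $v_1$ concerns tourists who set off definitely earlier than $t$. Indeed $\tau_{1,1}\le\tau_{1,2}-h$, so with $h'=h/\mathrm{Lip}(\tau_{1,2})$ we have

$$\tau_{1,2}(t')\le\tau_{1,1}(t)\quad\Longrightarrow\quad t'\le t-h'. \tag{10}$$

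### 4.2 The uniform estimate

**Theorem 2.** *Assume (H1)–(H3), and let $\mu^*$ be a regular equilibrium. For small $\varepsilon$, every $\varepsilon$-equilibrium satisfies*

$$|N_{r,k}-N_{r,k}^*|\le C\sqrt\varepsilon,\qquad |D-D^*|+|D'-D^{*\prime}|\le C\sqrt\varepsilon\ \text{ a.e. on }[0,L],$$

*and its optimal plans with $x_0\in[0,L]$ satisfy $|x_k-\tau_{r,k}(x_0)|\le C\sqrt\varepsilon$. In particular, $\mu^*$ is the only equilibrium.*

*Proof. Step 1: an integral bound.* For each $t\in I'$ choose an optimal plan $x(t)$ of itinerary 1. By (7) and the Lipschitz continuity of $U_{1,k}$,

$$|U_{1,k}(\tau_{1,k}(t))-U_0(t)|\le C\big(|Y_{1,1}(x_1(t))|+|Y_{1,2}(x_2(t))|\big).$$

By Lemma 2 the maps $t\mapsto x_k(t)$ are increasing with slope at least $c$. By (3), the right-hand side therefore has integral at most $C\delta$ over $I'$. Also by (3), $U_{1,1}-U_{1,2}=\rho_1-\rho_1^*$ has $L^1$ norm at most $C\delta$. Finally, $U_{1,2}$ vanishes before $\tau_{1,2}(-d/2)$. Using (10), we get for $t\in I'$

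$$\int_{-\infty}^t|U_0|\le C\delta+C\int_{-\infty}^{\tau_{1,1}(t)}|U_{1,2}|\le C\delta+C\int_{-\infty}^{t-h'}|U_0| .$$

After finitely many iterations, $\int_{I'}|U_0|\le C\delta$. Since $U_0$ is constant on $[L,L+d/2]$, also $|U_0(L)|\le C\delta$.

*Step 2: the maximum is attained by $U_0$.* Let $M$ be the maximum of all the $U_{r,k}$, $k=0,1,2$. Suppose that $M\ge R\delta$, where $R$ is a large constant to be chosen.

For $k=1,2$, the passage times of optimal plans starting in $[0,L]$ form a compact set. On each complementary interval $N_{r,k}$ is constant, so $U_{r,k}$ is monotone. Moreover $U_{r,k}$ vanishes for negative times and equals $U_0(L)<M$ at time $T$. Thus, if $U_{r,k}$ attains $M$, it does so at a passage time. By (8), $U_0(t)=M$ for some $t\in[0,L]$.

*Step 3: near maxima propagate backwards.* We claim that there is $C_1\ge4$, independent of $R$ for large $R$, with the following property. If $\delta\le\eta\le M/C_1$ and $U_0(t)\ge M-\eta$, then

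$$U_0(t')\ge M-C_1\eta\qquad\text{for some } t'\in[0,\,t-h'/2].$$

Let $]t_-,t_+[$ be the component of $\{U_0>M-2\eta\}$ that contains $t$. By Step 1 and the Lipschitz continuity of $U_0$, we have $0<t_-<t_+<L$ and

$$c\,\eta\le t_+-t_-\le C/R .$$

In every right neighborhood of $t_-$ we have $g_1>g_1^*$ on a set of positive measure. On that set $g_1>0$ and $g_2^*>0$, so $D\le\varepsilon$ and $D^*\ge0$. Hence $(D-D^*)(t_-)\le\varepsilon$. In the same way, $(D-D^*)(t_+)\ge-\varepsilon$. So there is $s\in\,]t_-,t_+[$ at which (9) holds and

$$D'(s)-D^{*\prime}(s)\ge-\frac{2\varepsilon}{t_+-t_-}\ge-C\eta .$$

At $s$, every difference $v_i-U_0(s)$ is at most $2\eta$. Thus (9) gives $v_1=U_{1,2}(x_1^1)\ge M-C\eta$, which is positive if $C_1$ is large.

In particular $N_{1,2}(x_1^1)>0$. Let $x'$ be an optimal plan of itinerary 1, starting at some $t'\in[0,L]$, whose passage time $x_2'$ is the last one not exceeding $x_1^1$. Then $U_{1,2}(x_2')\ge v_1$, and (8) gives $U_0(t')\ge M-C_1\eta$. Finally,

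$$\tau_{1,2}(t')\le\tau_{1,1}(s)+o(1)\le\tau_{1,2}(s)-h+o(1).$$

Hence $t'\le t-h'/2$ when $\varepsilon$ is small and $R$ is large. The claim is proved.

*Step 4: conclusion.* Fix an integer $m>2L/h'$ and take $R\ge C_1^m$. Starting from Step 2 with $\eta=\delta$, we can apply Step 3 $m$ times. This is impossible within $[0,L]$, so $M<R\delta$.

Exchanging the names of the itineraries changes $U$ into $-U$. Therefore $|U_{r,k}|\le C\delta$. The remaining estimates follow from (3), (6), (7) and (9).

An equilibrium is an $\varepsilon$-equilibrium for all $\varepsilon$. It thus has the same flows and the same optimal plans as $\mu^*$, and coincides with it. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, let $\Sigma$ be the split mass of $\mu^*$. For small $\varepsilon$, every $\varepsilon$-stream with $n$ turns satisfies $n+1\ge c\,\Sigma\,\varepsilon^{-1/2}$.*

*Proof.* Since $g_1\in\{0,g\}$, the total variation of $U_0$ is $\int|g_1-g_1^*|\ge\Sigma$. Between consecutive turns $U_0$ is monotone, so it varies by at most $2C\sqrt\varepsilon$. ∎

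## 5 The herding problem

**Theorem 3.** *Assume (H1)–(H3), and suppose that there is a regular equilibrium with $\Sigma>0$. Then there is $\varepsilon_0>0$ such that no $\varepsilon$-herd exists for $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Suppose that $\mu^n$ is an $\varepsilon_n$-herd, with $\varepsilon_n\to0$, and put $\delta_n=\sqrt{\varepsilon_n}$. We magnify the flows at scale $\delta_n$ and apply the maximum principle to the size of their oscillations.

*Step 1: choice of the times.* Call $t\in\,]0,L[$ *split* if $g_1^*(t)g_2^*(t)>0$. Call it *typical* if the following hold:

- $G_1^*$, $G_2^*$, $D^{*\prime}$ and the four maps $\tau_{r,k}$ are differentiable at $t$;
- if $t$ is split, then $D^{*\prime}(t)=D^{*\prime\prime}(t)=0$.

We have $D^*=0$ at almost every split time, and the derivative of a Lipschitz function vanishes a.e. on a level set. Hence almost every $t$ is typical.

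Consider the equivalence relation on $[0,L]$ generated by the equalities $\tau_{r,k}(t)=\tau_{r',k'}(t')$. Its classes are countable. Since the $\tau_{r,k}$ are bi-Lipschitz, the union of the classes that meet a given null set is null. As $\Sigma>0$, there is a class $\mathcal O$ that consists of typical times and contains a split one. Let $\mathcal S=\bigcup_{r,k}\tau_{r,k}(\mathcal O)$.

*Step 2: magnification.* For $t\in\mathcal O$ and $s\in\mathcal S$, consider the functions

$$\xi\mapsto\delta_n^{-1}U_0^n(t+\delta_n\xi),\qquad \xi\mapsto\delta_n^{-1}U^n_{r,k}(s+\delta_n\xi).$$

They are uniformly bounded by Theorem 2, and uniformly Lipschitz by Lemma 2. Along a diagonal subsequence, all of them converge locally uniformly on $\mathbb R$.

For each limit function take its upper and lower limits as $\xi\to+\infty$. Call their difference $\omega_0(t)$, respectively $\omega_{r,k}(s)$. These numbers are uniformly bounded. If $s\notin\tau_{r,k}([0,L])$, then $U^n_{r,k}$ is constant near $s$ for large $n$. Therefore

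$$\omega_{r,k}(s)>0\quad\Longrightarrow\quad s\in\tau_{r,k}(\mathcal O). \tag{11}$$

For $t\in\mathcal O$, denote by $\hat\omega_1(t),\dots,\hat\omega_8(t)$ the numbers $\omega_{r,3-k}(\tau_{r,k}(t))$ and $\omega_{3-r,k}(\tau_{r,k}(t))$, ordered like the $v_i$. Thus $\hat\omega_1(t)=\omega_{1,2}(\tau_{1,1}(t))$.

*Step 3: frozen coefficients.* Fix $t\in\mathcal O$, and consider optimal plans that start at $t+\delta_n\xi$, with $\xi$ in a bounded set. By Theorem 2 all the $z_k$ are within $O(\delta_n)$ of $t$. Since $t$ is typical, we may replace the difference quotients in (7) by derivatives at $t$. We may also replace $\alpha_w(x_k)$ by $F_w'(\rho_w^*(\tau_{r,k}(t)))$. The errors are $o(\delta_n)$, and the new coefficients obey the same bounds as the old ones.

Repeating the proof of Lemma 3, we find that (8) and (9) hold up to $o(\delta_n)$, with coefficients $\pi_i,\chi_i$ that *do not depend on $\xi$ or $n$*.

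For large $n$, the passage times of these plans are $\tau_{r,k}(t)+\delta_n\zeta$ with

$$|\zeta-\tau_{r,k}'(t)\,\xi|\le C,$$

where $C$ does not depend on $\xi$. Conversely, a point $\tau_{r,k}(t)+\delta_n\zeta$ either is a passage time, or lies between two consecutive ones, between which $U^n_{r,k}$ is monotone. Since plans are ordered, the corresponding plans have $\xi=\zeta/\tau'_{r,k}(t)+O(1)$.

Divide (8) by $\delta_n$, let $n\to\infty$, and then let $\zeta\to+\infty$. The upper limit on the left is at most the convex combination of the upper limits on the right, and the reverse inequality holds for the lower limits. Subtracting, we get

$$\omega_{r,k}(\tau_{r,k}(t))\le\pi_0\,\omega_0(t)+\sum_i\pi_i\,\hat\omega_i(t). \tag{12}$$

*Step 4: the herd rule.* Let $f$ be the limit of $\delta_n^{-1}U_0^n(t+\delta_n\xi)$. Recall that $U_0^n=G_1^n-G_1^*=G_2^*-G_2^n$. If $t$ is not split, one of these two expressions shows that $f$ is monotone. Being bounded, $f$ has a limit at $+\infty$, and $\omega_0(t)=0$.

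Now let $t$ be split. For bounded $\xi$ we have $D^{*\prime}(t+\delta_n\xi)=o(\delta_n)$. By Theorem 2, $|D_n'|\le C\delta_n$ there. Between two consecutive turns of a herd, $D_n$ changes by $2\varepsilon_n$. The turns near $t$ are therefore at least $c\,\delta_n$ apart.

It follows that $f$ is piecewise affine, with slopes alternately $g_2^*(t)$ and $-g_1^*(t)$, on intervals of length at least $c$. Its peaks are limits of turns from itinerary 1 to itinerary 2, and its valleys are limits of the opposite turns. Since $f$ is bounded, peaks and valleys continue up to $+\infty$. Hence $\omega_0(t)>0$.

At a turn from 1 to 2 we have $D_n=\varepsilon_n$, while $D_n\le\varepsilon_n$ just before. So there are points arbitrarily close to the turn at which (9) holds and $D_n'\ge0$. At these points

$$\sum_i\chi_i\,(v_i-U_0^n)\ge-o(\delta_n).$$

Divide by $\delta_n$ and let $n\to\infty$. Then let the peak tend to $+\infty$ along a sequence on which $f$ tends to its upper limit $\overline f$. If $\overline v_i$ denote the upper limits attached to the neighboring values, we obtain $\sum_i\chi_i(\overline v_i-\overline f)\ge0$. The valleys give $\sum_i\chi_i(\underline v_i-\underline f)\le0$ for the lower limits. Subtracting,

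$$\sum_i\chi_i\big(\hat\omega_i(t)-\omega_0(t)\big)\ge0\qquad\text{whenever }\omega_0(t)>0. \tag{13}$$

*Step 5: conclusion.* Let $\Omega$ be the supremum of all the numbers $\omega_0(t)$ and $\omega_{r,k}(s)$. It is finite, and it is positive because $\mathcal O$ contains a split time. By (11) and (12), the supremum of $\omega_0$ alone is also $\Omega$.

Suppose that $\omega_0(t)\ge\Omega-\eta$, with $\eta$ small. By (13), $\hat\omega_1(t)\ge\Omega-C\eta>0$. By (11), $\tau_{1,1}(t)=\tau_{1,2}(t')$ for some $t'\in\mathcal O$. By (10) and (12),

$$t'\le t-h',\qquad \omega_0(t')\ge\Omega-C_2\eta,$$

where $C_2$ does not depend on $t$. If the initial $\eta$ is small enough, this can be repeated more than $L/h'$ times. That is impossible within $[0,L]$. ∎

By Proposition 1(i), Theorem 3 applies to every symmetric city that satisfies (H1)–(H3). The next result, proved in Appendix B, shows that it also applies to an open set of parameters.

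**Proposition 2.** *Assume (H1)–(H3), with $g$ continuous, $F_0$ and $F_3$ constant, and $F_r(\rho)=\alpha_r\rho+\beta_r$ for $r=1,2$. Consider a symmetric city whose equilibrium satisfies $\tau_{1,1}(L)<\tau_{1,2}(0)$; for a given bound on $g$, this holds when $L$ is small. Then, for all sufficiently close values of $\ell_{r,k},\alpha_r,\beta_r$, the equilibrium is regular and $\Sigma>0$.*

The obstruction comes from splitting, and the herd rule causes no difficulty at isolated transversal changes of direction.

**Theorem 4.** *Assume (H1)–(H3), and let $\mu^*$ be a regular equilibrium such that all the zeros of $D^*$ in $[0,L]$ are interior and simple. Then an $\varepsilon$-herd exists for every small $\varepsilon>0$.*

*Proof.* There are finitely many zeros. Choose a continuous $\vartheta:[0,L]\to[-1,1]$ that equals the sign of $D^{*\prime}$ near each of them. Apply Lemma 1 with $\hat D_\mu=D-\varepsilon\vartheta$. The resulting configuration is an $\varepsilon$-equilibrium.

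By Theorem 2, $\hat D_\mu$ is strictly monotone near each zero of $D^*$, vanishes exactly once there, and vanishes nowhere else. At an upward crossing the stream turns from 1 to 2 and $D=\varepsilon$. At a downward crossing it turns from 2 to 1 and $D=-\varepsilon$. The stream is therefore a herd. ∎

## 6 Conclusions

When a regular equilibrium splits and the costs satisfy (H3), splitting can be replaced by alternation, and the least number of changes of direction has order $\varepsilon^{-1/2}$. For small $\varepsilon$, these changes cannot be left to tourists who wait until their tolerance is exhausted.

Three cases remain open. We have not proved regularity for asymmetric cities whose shared branches are strongly sensitive to congestion, so there it remains a hypothesis. Equilibria with $\Sigma=0$ for which $D^*$ has multiple zeros, or zeros at an endpoint, are covered by neither Theorem 3 nor Theorem 4. Finally, with three or more attractions the sign structure of (6) is lost, and a different argument is needed.

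## A Appendix: on flows and passage times

Fix an itinerary $r$. For two optimal plans $x,x'$, write $\Delta_k=x_k'-x_k$, so that $\Delta_3=0$.

*No overtaking.* The numbers $\Delta_{k-1}$ and $\Delta_k$ cannot have strictly opposite signs. If they had, we could exchange the coordinates of index at least $k$ between the two plans. The total congestion cost would not change, because it is a sum of functions of single coordinates. The total cost of motion would strictly decrease, by the strict convexity of $1/y$. This contradicts optimality.

*First order conditions.* The prices have one-sided limits. The right derivative of $J_r$ in its $k$-th variable is nonnegative at $x'$, and the left derivative is nonpositive at $x$. Subtracting, we get for $k=1,2$

$$\kappa_k(\Delta_k-\Delta_{k-1})+\kappa_{k+1}(\Delta_k-\Delta_{k+1})\ge\varphi_{r,k}(x_k-)-\varphi_{r,k}(x_k'+), \tag{14}$$

where $\kappa_k$ is a mean value of $-e_{r,k}'$. Equality holds if the prices are continuous.

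Suppose that $\Delta_k\ge0$. Then we may assume $\Delta_{k+1}\ge0$. For $k=2$ this is trivial. For $k=1$ it follows from no overtaking if $\Delta_1>0$, and if $\Delta_1=0$ we can replace $x_2'$ by $x_2$. Hence

$$\Delta_k\ge0\quad\Longrightarrow\quad\Delta_{k-1}\le C\Delta_k+C\big(\varphi_{r,k}(x_k'+)-\varphi_{r,k}(x_k-)\big)^+ , \tag{15}$$

with $C$ depending only on the lengths and on $T,L,\bar F$.

**Proof of Lemma 2.** Let $\nu_k=dN_{r,k}$. For a compact interval $E$, possibly a point, put $m(E)=\max(\nu_1(E),\nu_2(E))$. Suppose that $m(E)=\nu_k(E)>0$.

Consider the plans in the support of $\mu_r$ whose $k$-th passage time lies in $E$. They are optimal, and their pairs $(x_{k-1},x_k)$ form a compact, totally ordered set. Let $x$ and $x'$ give its least and greatest elements. The interval $[x_k,x_k']\subset E$ carries all of $\nu_k(E)$, and so it carries at least as much $\nu_k$ as $\nu_{3-k}$.

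If $k=1$, then across this closed interval $\rho_r$ does not decrease, and $\rho_0$ increases by at most $\|g\|_\infty|E|$. By (15) and (H3),

$$m(E)\le\|g\|_\infty\Delta_0\le C\|g\|_\infty(1+\Lambda_0\|g\|_\infty)\,|E| .$$

If $k=2$, then across this closed interval $\rho_r$ does not increase and $\rho_3$ does not decrease. By (15), the interval $E'=[x_1,x_1']$ satisfies

$$|E'|\le C|E|,\qquad m(E')\ge m(E),\qquad \max E'\le\max E-h .$$

We then repeat the argument with $E'$. Since $m$ vanishes on intervals of negative times, the case $k=1$ occurs after at most $T/h+1$ repetitions. This proves the Lipschitz bound.

The prices are now Lipschitz, so (4) holds, and (15) becomes $\Delta_{k-1}\le C\Delta_k$. If $\Delta_0>0$, no overtaking gives $\Delta_1\ge0$, hence $\Delta_1\ge c\Delta_0$. In the same way $\Delta_2\ge c\Delta_1$. Optimal plans are thus strictly ordered by their starting times. Since $G_r$ is continuous, (5) follows. ∎

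**Proof of Proposition 1.** Consider an equilibrium and two optimal plans with $\Delta_0>0$. By (5), the mass of itinerary $r$ that passes during $[x_k,x_k']$ is at most $\|g\|_\infty\Delta_0$. By (2) and (H3), the right-hand side of (14) is therefore at most

$$C\Delta_0+\Lambda_0\big(N_{3-r,k}(x_k')-N_{3-r,k}(x_k)\big).$$

Multiply (14), which is now an equality, by $\Delta_k>0$, and sum over $k=1,2$. We get

$$\kappa_1\Delta_1^2+\kappa_2(\Delta_1-\Delta_2)^2+\kappa_3\Delta_2^2\le C\Delta_0(\Delta_1+\Delta_2)+\Lambda_0\sum_k\Delta_k\big(N_{3-r,k}(x_k')-N_{3-r,k}(x_k)\big). \tag{16}$$

If the last term can be absorbed by the others, then $\Delta_k\le C\Delta_0$. This gives Lipschitz dependence. It also gives uniqueness, on comparing two optimal plans that start at $t$ with one that starts at $t'\to t$.

In case (ii), Lemma 2 bounds the last term of (16) by $C_0c_0(1+c_0)(\Delta_1^2+\Delta_2^2)$. For small $c_0$ it is absorbed by the left-hand side.

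In case (i), let $(\mu_1,\mu_2)$ be an equilibrium. Then $(\mu_2,\mu_1)$ is one too, and by (3) the two have the same prices. Since each $F_w$ is monotone, their average has these prices as well, and so it is an equilibrium. For the average $N_{1,k}=N_{2,k}$. Hence $\Sigma=K/2$, and the last term of (16) is at most $C\Delta_0(\Delta_1+\Delta_2)$. ∎

## B Appendix: on splitting in asymmetric cities

**Proof of Proposition 2.** In the symmetric city, $\tau_{1,1}(L)-\tau_{1,1}(0)\le CL$ by (16), while $\tau_{1,2}(0)-\tau_{1,1}(0)\ge h$. For a given bound on $g$, these constants are uniform in $L\le T/2$. So the stated condition holds for small $L$.

Since $\Lambda_0=0$, the equilibrium is regular and unique for all the parameters under consideration. We omit the stars. When the parameters converge, any weak limit of the equilibria is an equilibrium, because the costs converge uniformly. By uniqueness, $G_r$ and $\tau_{r,k}$ depend continuously on the parameters in the uniform norm. Near the symmetric city, $G_1-G_2$ is therefore uniformly small and $\tau_{r,1}(L)<\tau_{r,2}(0)$. By (5), for $t\in[0,L]$,

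$$\rho_r(\tau_{r,1}(t))=G_r(t),\qquad \rho_r(\tau_{r,2}(t))=G_r(L)-G_r(t).$$

Put $y_k=\tau_{r,k}'(t)$, $y_0=1$ and $y_3=0$, and let $\kappa_k$ be the value of $-e_{r,k}'$ at the duration of leg $k$. Differentiating (4) gives, almost everywhere,

$$\kappa_k(y_k-y_{k-1})+\kappa_{k+1}(y_k-y_{k+1})=\alpha_rg_r(t),\qquad k=1,2 .$$

Solving this system, we find

$$V_r''=\kappa_1(1-y_1)=H_r-B_rg_r,$$

where $H_r$ and $B_r\ge c$ are continuous functions of $\kappa_1,\kappa_2,\kappa_3,\alpha_r$. Near the symmetric city, $H_1-H_2$ is uniformly small.

Fix a compact interval $E\subset[0,L]$ of positive length on which $g>0$. For parameters close enough to the symmetric ones, almost everywhere in $E$ we have $D''<0$ where $g_2=0$, and $D''>0$ where $g_1=0$.

Suppose that $\Sigma=0$. Then $D''\ne0$ a.e. in $E$, so $\{D=0\}\cap E$ is null. On a component of $\{D<0\}\cap E$ we have $g_2=0$ a.e., so $D$ is concave and negative there and cannot vanish at both ends. A similar argument applies to $\{D>0\}$. Thus every component of $\{D\ne0\}\cap E$ contains an endpoint of $E$, and one of them has length at least $|E|/2$. On it only one itinerary is used, so $G_1-G_2$ varies by at least $\tfrac12|E|\min_Eg$. This contradicts the smallness of $G_1-G_2$. ∎
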